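# A Nearly Tight Time–Approximation Trade-off for Weighted Target Sets and Partial Incentives under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the threshold model of influence, a vertex becomes active once enough of its neighbors are active. Weighted Target Set Selection asks for a cheapest set of vertices that activates the whole network. Targeting with Partial Incentives asks for the cheapest way to achieve this by lowering thresholds. Cordasco, Gargano, Rescigno and Vaccaro showed that neither problem can be approximated within $O(2^{\log^{1-\epsilon}n})$ unless NP has quasi-polynomial time algorithms. We determine, under the Exponential Time Hypothesis (ETH), how much time each polynomial ratio requires. For every fixed $0<\gamma<1$, ratio $n^\gamma$ is attainable in time $2^{O(n^{1-\gamma}\log n)}$. Under ETH it is not attainable in time $2^{n^{1-\gamma-\epsilon}}$ for any fixed $\epsilon>0$, even on graphs of maximum degree 3 with thresholds 1 and 2. We also show that, on general graphs, it is NP-hard to beat the cost guarantees of the greedy algorithms of Cordasco et al. by any constant factor, even when far cheaper solutions are promised to exist.

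**Keywords:** Social Networks; Spread of Influence; Hardness of Approximation

## 1 Introduction

A company that wants a product to spread through a social network must decide whom to pay, and how much. Such questions have been studied algorithmically since the work of Kempe, Kleinberg and Tardos [17]. The cheapest campaign that reaches everybody is hard to approximate in polynomial time, so we ask what more time can buy. Below we recall the model, review the known lower bounds, and state our results.

### 1.1 The Model

A network is a graph $G=(V,E)$ on $n$ vertices with integer thresholds $1\le t(v)\le d(v)$, where $d(v)$ is the degree of $v$. Starting from a set $S$ of active vertices, in each round every vertex $v$ with at least $t(v)$ active neighbors becomes active. If all vertices eventually become active, $S$ is a *target set*.

**Weighted Target Set Selection (WTSS).**
*Instance:* A network and costs $c:V\to\mathbb N$.
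*Problem:* Find a target set $S$ minimizing $\sum_{v\in S}c(v)$.

The case of unit costs is Target Set Selection (TSS).

**Targeting with Partial Incentives (TPI).**
*Instance:* A network.
*Problem:* Find $s:V\to\mathbb N_0$ minimizing $\sum_v s(v)$ such that, with thresholds $t(v)-s(v)$, the empty set activates every vertex.

ETH, together with the sparsification lemma [15], implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$.

### 1.2 Related Works

Chen [7] proved that TSS has no $O(2^{\log^{1-\epsilon}n})$-approximation unless $NP\subseteq DTIME(n^{\mathrm{polylog}(n)})$. Cordasco et al. [8] extended this to TPI and to WTSS with $c=t$. They also gave greedy algorithms whose solutions cost at most

$$\mathsf B_{\rm WTSS}=\sum_v\frac{c(v)t(v)}{d(v)+1},\qquad \mathsf B_{\rm TPI}=\sum_v\frac{t(v)(t(v)+1)}{2(d(v)+1)}.$$

Ehard and Rautenbach studied the extremal graphs for these bounds [11], as well as special graph classes [10].

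The largest published inapproximability factor for TSS that we know of is $n^{1/2-\epsilon}$. It is due to Charikar, Naamad and Wirth [6] and assumes a conjecture on planted dense subgraphs. Parameterized inapproximability was proved in [3]. For the related problem of satisfying a monotone circuit with few ones, see [9, 13, 19, 21].

Nearly tight trade-offs between time and ratio are known for Independent Set [5] and for Independent Dominating Set and several other problems [4]. We know of none for target sets.

Our proof borrows several ideas. The algebraic encoding of a formula follows [1, 20], and we use Viderman's test for tensor codes [22]. The hash functions are the expanders of Kalev and Ta-Shma [16], which build on [14]. Marx [19] used perfect hashing to create gaps in monotone circuits. Locally consistent lists appear in [2], and their interpretation as covering spaces appears in [12].

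### 1.3 Our Results

In Section 2 we show that, under ETH and for fixed $0<\gamma<1$ and $\epsilon>0$, ratio $n^\gamma$ cannot be achieved for TSS, WTSS or TPI in time $2^{n^{1-\gamma-\epsilon}}$. Section 3 gives a simple algorithm with ratio $n^\gamma$ and running time $2^{O(n^{1-\gamma}\log n)}$. Thus, under ETH, the exponent $1-\gamma$ is the right one.

Polynomial-factor NP-hardness alone would give only a time bound $2^{n^\delta}$ for some $\delta>0$. The exact exponent requires a reduction with two features at once:

1. A satisfiable formula with $m$ clauses yields a solution of nearly linear cost $m^{1+\epsilon}$, however large a power of $m$ the network size is.
2. An unsatisfiable formula forces cost $n^{1-\epsilon}$.

The core of this reduction is built in Sections 4 and 5. In Section 6 we prove that, on general graphs, it is NP-hard to improve the guarantees $\mathsf B_{\rm WTSS}$ and $\mathsf B_{\rm TPI}$ by a constant factor, even when the optimum is at most their $\epsilon$-th power.

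## 2 Hardness of WTSS and TPI

In this section, "the three problems" are TSS, WTSS with $c=t$, and TPI.

**Theorem 1.** *Fix $0<\gamma<1$ and $0<\epsilon<1-\gamma$. Unless ETH fails, none of the three problems has an $n^\gamma$-approximation running in time $2^{n^{1-\gamma-\epsilon}}$. This holds on graphs of maximum degree 3 with thresholds in $\{1,2\}$.*

We derive it from an unconditional reduction. Throughout, $\varphi$ is a 3-CNF formula with $m$ clauses, and $m$ is sufficiently large.

**Theorem 2.** *Fix $\alpha>1$ and $\epsilon>0$. In polynomial time one can map $\varphi$ to a network with at most $m^{\alpha+\epsilon}$ vertices, maximum degree 3 and thresholds in $\{1,2\}$, with the following property. The optima of the three problems are at most $m^{1+\epsilon}$ if $\varphi$ is satisfiable, and at least $m^{\alpha-\epsilon}$ otherwise.*

Taking $\alpha$ large shows in particular that every ratio $n^{1-\epsilon}$ is NP-hard, which subsumes the hardness theorem of [8].

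**Proof of Theorem 1.** Choose $\alpha$ with $1/(1-\gamma)<\alpha<1/(1-\gamma-\epsilon)$. Apply Theorem 2 with $\epsilon'$ so small that

$$\gamma(\alpha+\epsilon')+1+\epsilon'<\alpha-\epsilon',\qquad(\alpha+\epsilon')(1-\gamma-\epsilon)<1.$$

By the first inequality, an $n^\gamma$-approximation decides $\varphi$. By the second, it does so in time $2^{o(m)}$. □

Theorem 2 rests on a statement about monotone circuits. These have AND and OR gates and no constants. Inputs count as gates, and the size counts gates and wires. To *force* a gate is to set it to 1. Unforced inputs are 0.

**Theorem 3.** *Fix $\alpha>1$ and $\epsilon>0$. From $\varphi$ one can construct in polynomial time a monotone circuit of size $N$, a set of output gates, and an integer $\Lambda$ with $m^{\alpha-\epsilon}\le\Lambda\le N\le m^{\alpha+\epsilon}$, such that:*

1. *if $\varphi$ is satisfiable, forcing some set of at most $m^{1+\epsilon}$ inputs turns on all outputs;*
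2. *otherwise, forcing any set of at most $\Lambda$ gates turns on at most half of the outputs.*

We prove Theorem 3 in Section 5. First we turn the circuit into a network.

**Lemma 1.** *From this circuit one can construct a network with $O(N\log N)$ vertices, maximum degree 3 and thresholds in $\{1,2\}$, containing at least $4\Lambda$ special vertices called terminals. If $\varphi$ is satisfiable, it has a target set of size at most $m^{1+\epsilon}$. Otherwise, any $k\le\Lambda/5$ vertices activate at most $4k$ terminals.*

**Proof.** Let $M$ be a power of two with $4N\le M<8N$. Add gates $(i,x)$ for $0\le i\le\log M$ and $x\in\{0,1\}^{\log M}$. The gates of level 0 copy the outputs, as evenly as possible. For $i>0$, gate $(i,x)$ is the AND of $(i-1,x)$ and $(i-1,x\oplus e_i)$. The gates of the last level are the terminals.

Finally, make each input a copy of a distinct terminal. The circuit is now cyclic, and we let its gates turn on one at a time.

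If $\varphi$ is satisfiable, the forced inputs turn on all outputs, then all terminals, then all inputs, and hence all gates.

Suppose $\varphi$ is unsatisfiable and $k\le\Lambda/5$ gates are forced. Consider the first moment, if any, at which $4k+1$ terminals are on. At most $4k$ inputs have been turned on by terminals. So at least half of the outputs are off, and at least $M/4$ gates of level 0 copy an output that is off.

Choose a gate of level 0 and a terminal independently and uniformly, and take the unique path through the levels between them. With probability greater than $\frac14\cdot\frac{4k}{M}$, the copied output is off and the terminal is on. The path then contains a forced gate. But each gate lies on the path with probability at most $1/M$, a contradiction.

Next, expand fan-in and fan-out into binary trees, so that each gate meets at most three wires. Forcing a node of such a tree has no more effect on the original gates than forcing the gate to which the tree belongs.

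Make each gate a vertex, with threshold 2 for a binary AND and threshold 1 otherwise. Replace each wire $u\to v$ by a one-way gadget, in the spirit of [7]. It has vertices $x,y_1,y_2,z$, edges $ux,\ xy_1,\ xy_2,\ y_1z,\ y_2z,\ zv$, and thresholds $1,1,1,2$, respectively. An active $u$ activates the gadget, which settles the satisfiable case.

Conversely, given $k$ initial vertices, replace each gadget vertex by the tail of its wire and force the resulting gates. Take the gates that turn on, together with the gadgets of their outgoing wires. This set contains the initial vertices and activates nothing outside itself. □

**Proof of Theorem 2.** A target set of size $k$ gives solutions of cost at most $2k$ to the three problems. Conversely, the support of a solution of cost $k$ is a target set of size at most $k$. Apply Theorem 3 with $\epsilon/2$ and then Lemma 1. In the unsatisfiable case, no set of at most $\Lambda/5$ vertices activates all terminals. □

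## 3 The Matching Algorithm

The upper bound is an enumeration of a standard kind (compare [4]).

**Theorem 4.** *For every integer $r\ge1$, WTSS and TPI have $r$-approximations running in time $(n+1)^{\lceil n/r\rceil}$ times a polynomial in the input size.*

**Proof.** Split $V$ into $\lceil n/r\rceil$ groups of at most $r$ vertices.

For TPI, try all vectors that are constant on each group and take values in $\{0,\dots,n\}$. One of them assigns to each group the largest incentive that a fixed optimal solution uses there.

For WTSS, sort each group by increasing cost and try all choices of one prefix per group. One choice ends each prefix at the last vertex of the group used by a fixed optimal solution, and takes nothing from unused groups.

In both cases this candidate is feasible and costs at most $r$ times the optimum. □

## 4 Locally Consistent Lists

We encode $\varphi$ by local labels and show that short, nearly consistent lists of labels exist only if $\varphi$ is satisfiable.

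Fix a large constant $J$ and let $D=\lceil J^8/(\alpha-1)\rceil$. Asymptotic notation refers to $m\to\infty$ with $\alpha$ and $J$ fixed, except that constants hidden in exponents are absolute. "Almost all" means a $1-o(1)$ fraction.

We begin with a form of the theorem of Kalev and Ta-Shma [16]. We include their argument because we need it for tuples.

**Lemma 2.** *Let $p$ be prime and let $b,\kappa,\Delta$ be positive integers with $b\kappa\Delta<p$. Let $T$ be a set of $k$-tuples of polynomials over $\mathbb F_p$ of degree at most $\Delta$, with $p|T|<\kappa^b$. Then*

$$\sum_{x\in\mathbb F_p}\big|T\bmod (X-x)^b\big|\ge(p-b\kappa\Delta)|T|.$$

**Proof.** Regard a tuple as one polynomial $f$ over $\mathbb F_{p^k}$. Its residue at $x$ is equivalent to the vector $(f(x),f'(x),\dots,f^{(b-1)}(x))$. At most $p|T|$ such vectors occur, so some nonzero $Q(Y_0,\dots,Y_{b-1})$ of individual degree less than $\kappa$ vanishes on all of them. For $f\in T$, the polynomial $Q[f]=Q(f,\dots,f^{(b-1)})$ has degree at most $b\kappa\Delta$ and $p$ roots. Hence $Q[f]=0$.

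We prove the bound for every set $T$ of solutions of such an equation, by induction on the total degree of $Q$. If $Q$ is constant, $T$ is empty. Otherwise let $Y_j$ be the last variable occurring in $Q$, and put $Q_1=\partial Q/\partial Y_j\neq0$. The induction hypothesis applies to $T_0=\{f\in T:Q_1[f]=0\}$.

Each $f\in T\setminus T_0$ has at least $p-b\kappa\Delta$ points $x$ with $Q_1[f](x)\ne0$. Differentiating $Q[f]=0$ a total of $i$ times expresses $Q_1[f]f^{(j+i)}$ through lower derivatives. So at such a point the residue determines all derivatives, and therefore determines $f$, since $\Delta<p$. No other member of $T$ has that residue, which completes the induction. □

### 4.1 Labels

Let $h$ be the least multiple of 3 with $h^D\ge3m$. Let $q$ be a prime between $h^{1+1/D}$ and $2h^{1+1/D}$, and put $H=\{0,\dots,h-1\}\subset\mathbb F_q$. Then $q^{D-1}\le m\le q^D$.

Repeat literals and clauses until there are exactly $h^D$ literal occurrences, three per clause. Place them on $H^D$ so that the occurrences in a clause differ only in the first coordinate. Let $\tau$ cycle through each clause, and let $\sigma$ cycle through the occurrences of each variable. Let $\nu(u)\in\{0,1\}$ be the value that makes the literal at $u$ true.

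A *line permutation* of $H^D$ changes only one specified coordinate, its *direction*. As in Beneš routing, $\sigma=\sigma_1\circ\dots\circ\sigma_{2D-1}$ for line permutations $\sigma_i$. Indeed, the bipartite multigraph joining the last $D-1$ coordinates of each $u$ to those of $\sigma(u)$ is $h$-regular, so it has a proper edge coloring by $H$. Change the first coordinate to the color, route each color recursively, and correct the first coordinate.

Consequently $\varphi$ is satisfiable if and only if there are functions $f_0,\dots,f_{2D-2}:H^D\to\mathbb F_q$ such that, with $f_{2D-1}=f_0$,

$$f_i-f_{i-1}\circ\sigma_i=0\quad(1\le i\le 2D-1),\qquad\prod_{i=0}^2(f_0-\nu)\circ\tau^i=0 .$$

For a line permutation $\rho$ of direction $j$, write

$$f(\rho(u))=\sum_{a\in H}M_a(u)\,f(u_1,\dots,u_{j-1},a,u_{j+1},\dots,u_D),$$

where $M_a$ is the indicator of $\rho(u)_j=a$. Extend the $M_a$, $\nu$ and the $f_i$ to polynomials of individual degree less than $h$. The left sides of the $2D$ equations become polynomials $Q_i$ of individual degree less than $6h$. By successive division, $Q_i$ vanishes on $H^D$ exactly when

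$$Q_i=\sum_{j=1}^D g_{ij}\prod_{a\in H}(X_j-a)\tag{1}$$

for some $g_{ij}$ of individual degree at most $6h$.

Let $\mathbf f$ be the tuple of all unknowns $f_i,g_{ij}$, each now allowed individual degree at most $6h$. Then $\varphi$ is satisfiable if and only if the identities (1) have a solution. Each identity has a direction. Checking it at a point $u$ requires only the values of $\mathbf f$ on the line through $u$ in that direction.

A *flat* is a subset of $\mathbb F_q^D$ obtained by fixing some coordinates. *Points*, *lines* and *planes* are flats with zero, one and two free coordinates. Put $e=\lceil\log^2m\rceil$. A *label* of a flat consists of:

- a *tag*, from a finite set specified in Section 5;
- the residue of a tuple $\mathbf f$ modulo the polynomials $(X_j-u_j)^e$, where $j$ ranges over the fixed coordinates and $u_j$ is the fixed value.

A label $y$ has a value at each point of its flat. Its restriction $y|_F$ to a smaller flat $F$ keeps the tag and reduces the residue further. A label of a plane is *valid* if it satisfies, throughout the plane, every identity whose direction is free there.

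Let $Y$ be a set of polynomially many (in $m$) labels of a flat. Obtain $F$ by fixing one more given coordinate at random. Lemma 2 with $(p,b,\kappa,\Delta)=(q,e,2,6h)$, applied to each tag separately, gives

$$\mathbb E\,\big|Y|_F\big|\ge(1-o(1))|Y|.\tag{2}$$

**Lemma 3.** *Suppose a function on $\mathbb F_q^D$ agrees, on almost every plane, with some valid label at almost all points. Then $\varphi$ is satisfiable.*

**Proof.** We use [22, Theorem 3.2]. Let $\mathcal C$ be a linear code of relative distance $\delta_0$ and let $k\ge3$. The restriction of a word to a random axis-parallel hyperplane has expected relative distance from $\mathcal C^{\otimes(k-1)}$ at least $\delta_0^k/(2k^2)$ times the word's relative distance from $\mathcal C^{\otimes k}$.

Apply this to the Reed–Solomon code of degree $6h$, for $k=D,\dots,3$, and to each component of the function. The function agrees at almost all points with a tuple $\mathbf f$ of individual degree at most $6h$.

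Since $h=o(q)$, on almost every plane $\mathbf f$ and the valid label have the same values everywhere. Thus each identity (1) holds at almost all points. Its individual degree is $O(h)$, so it holds identically. □

### 4.2 Lists for unsatisfiable formulas

**Lemma 4.** *Let $\varphi$ be unsatisfiable, $\lambda>0$, $\beta\le q^{-1/2}$ and $\delta=o(1)$. Suppose all but a $\beta$ fraction of the planes are designated good, and each good plane $P$ has a set $Y_P$ of polynomially many valid labels. Suppose that, whenever good planes $P,P'$ meet in a line $\ell$,*

$$\big|Y_P|_\ell\setminus Y_{P'}|_\ell\big|\le\delta\,(|Y_P|+|Y_{P'}|+\lambda).\tag{3}$$

*Then all but an $O(\beta\log m)$ fraction of the planes are good and satisfy $|Y_P|\le\lambda$.*

**Proof.** *Equalizing the sizes.* Define a random walk on planes. A step fixes one free coordinate at a random value and frees another coordinate. Choose a final pair of free coordinates uniformly. Then follow a fixed schedule of $O(1)$ steps that ends with this pair and in which every coordinate is free at some time. From any start, the last plane is uniform.

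Call a plane *exposed* if the walk from it, including its start, meets a plane that is not good with probability at least $1/\log m$. From a uniform start, this event has probability $O(\beta)$. So an $O(\beta\log m)$ fraction of the planes are exposed.

Let $P_0$ maximize $|Y_P|$ among the unexposed planes. It suffices to rule out $\mu:=|Y_{P_0}|>\lambda$.

Consider a step from a good plane $P$ with $|Y_P|\ge\lambda/2$. By (2), with probability $1-o(1)$ the chosen line satisfies $|Y_P|_\ell|\ge(1-o(1))|Y_P|$. If the next plane $P'$ is good, (3) then gives $|Y_{P'}|\ge(1-o(1))|Y_P|$. Following the walk from $P_0$, and using the maximality of $\mu$, we find that almost all planes are good and satisfy

$$(1-o(1))\mu\le|Y_P|\le\mu .$$

Call these planes *regular*.

*Germs.* Say that $y\in Y_P$ is *isolated at* $u\in P$ if no other member of $Y_P$ has the same restriction to $u$. By (2), applied twice, almost all points $u$ have this property: every plane through $u$ is regular and has only $o(\mu)$ labels not isolated at $u$. Call these points *regular*.

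A *germ* at a regular point $u$ is a family $(y_P)_{P\ni u}$ with $y_P\in Y_P$ isolated at $u$, and with $y_P|_\ell=y_{P'}|_\ell$ whenever $P\cap P'$ is a line $\ell$. The planes through $u$ are connected through common lines. So all members of a germ have the same restriction to $u$, and any one member determines the germ.

There are $(1-o(1))\mu$ germs at $u$. To see this, discard every label of $u$ that is the restriction of a non-isolated label, or of a member of some $Y_P|_\ell\setminus Y_{P'}|_\ell$ with $u\in\ell$. Only $o(\mu)$ labels are discarded. Any remaining member of $Y_P|_u$ lifts uniquely to $Y_P$, and then consistently to each adjacent plane through $u$. It therefore yields a germ.

Let $u,v$ be regular points on a common line. Call germs at $u$ and $v$ *linked* if they have the same member in some plane containing both points. They then have the same member in every such plane, because their members there agree on the line and are isolated at $u$. Linking is a partial matching. Since $|Y_P|\le\mu$, it misses only $o(\mu)$ germs.

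*Gluing.* Given points $u,v$, walk from $u$ to $v$ by changing coordinates $1,\dots,D$ in order, and transport germs along links. For independent uniform $u,v$, all points of the walk are regular with probability $1-o(1)$. In that event all but $o(\mu)$ germs survive. Hence some germ at some $u$ can be transported to almost all $v$. Call the result $g(v)$.

Suppose $g(v)$ and $g(v')$ are defined and $v,v'$ differ only in coordinate $i$. We claim that they are linked. The two walks coincide for $i-1$ steps. Step $i$ takes place on one line, so the resulting germs are linked. Each later step involves four points in one plane. The three known links show that the four germs have the same member there, which gives the fourth link.

In almost every plane $P$, the germ $g(v)$ is defined at almost all points. Two random points of $P$ are joined through a random corner, so with probability $1-o(1)$ their germs have the same member in $P$. Thus one valid label is the member of $g(v)$ for almost all $v\in P$.

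The function that assigns to $v$ the value of $g(v)$ at $v$, extended arbitrarily, satisfies the hypothesis of Lemma 3. This contradicts unsatisfiability. □

## 5 The Monotone Circuit

The circuit stores labels through their hash values. It alternately prunes inconsistent values and enlarges the set of survivors. For a satisfiable formula, correct values survive and multiply. For an unsatisfiable formula, Lemma 4 will show that pruning undoes the growth.

### 5.1 States

Let $p$ be a prime between $q^{J^4}$ and $2q^{J^4}$, and set

$$b=J^3,\quad B=p^b,\quad K=q^2,\quad \kappa=q^{J^4-7J},\quad L=\kappa^{b-2},\quad\eta=q^{-6J},\quad\xi=q^{-J^6}.$$

Note that $L=q^{J^7-9J^4+14J}$.

Tags are elements of $\mathbb F_p^{Jb}$. Encode the labels of planes and lines as strings in $\mathbb F_p^K$, tag first. They fit because $h^2e^D=o(q^2)$. A string is *valid* for a plane if it encodes a valid label.

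Read a string $y$ as the polynomial $\sum_i y_iX^{i-1}$. For a *key* $x\in\mathbb F_p$, let $\mathrm{res}_x(y)\in\mathbb F_p^b$ be its residue modulo $(X-x)^b$. By Lemma 2, every set $T$ of at most $L$ strings of equal length satisfies

$$\sum_x|\mathrm{res}_x(T)|\ge(1-\eta)p|T|.\tag{4}$$

A plane has $w=K+2q$ *views*. These are the $K$ prefix maps, the last of which is the identity, and the restriction maps $\pi_\ell$ to its $2q$ lines. The latter return zero on invalid strings. We use the following terms.

- A *block* is a triple $(\pi,x,a)$ of a view, a key and a value in $\mathbb F_p^b$. The *blocks of* $y$ are the $wp$ triples $(\pi,x,\mathrm{res}_x(\pi(y)))$.
- A *state* is a plane together with a sequence of $J$ blocks. For a set $A$ of states, $A_P$ is its part in the plane $P$.
- A *window* $W$ is a sequence of $J$ pairs $(\pi,x)$. We write $[W,y]$ for the state formed by the corresponding blocks of $y$.
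- A *fiber* consists of all states obtained from one state by changing the block in one given position.
- A state is *$\ell$-pure* if all its views are $\pi_\ell$. Its *twins* are the states with the same blocks in the other planes containing $\ell$.

**Lemma 5.** *Let $\pi_1,\dots,\pi_j$ be views that are injective on a set $T$ of strings. Choose $y\in T$ and keys $x_1,\dots,x_j$ independently and uniformly. With probability at least $1-4j\eta$, at most $(|T|-1)/(L-1)^j$ other members of $T$ have the same $j$ blocks as $y$.*

**Proof.** Let $j=1$. If $|T|\le L$, then by (4) the string $y$ shares its block with probability at most $2\eta$.

Otherwise take a random $L$-subset of $T$ containing $y$. If more than $(|T|-1)/(L-1)$ other strings share the block of $y$, the subset includes one of them with probability at least $1-(1-\frac1{L-1})^{L-1}\ge\frac12$. On the other hand, $y$ is a uniform member of the subset, so (4) bounds the probability of a collision inside it by $2\eta$. This proves the case $j=1$.

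For larger $j$, condition on the earlier blocks and repeat within the class of $y$. □

### 5.2 Pruning

The next lemma says that a monotone circuit can carry out a breadth-first search whose frontier stays small.

**Lemma 6.** *Let $\mathcal X$ be a set of $B^{O(1)}$ variables. Assign a set $\mathrm{Req}(y)\subseteq\mathcal X$ to each nonempty string of length at most $K$, and designate some strings of length $K$ as accepted. Suppose both are computed by given Boolean circuits of size $B^{O(1)}$.*

*For an input $A\subseteq\mathcal X$, call $y$ alive if $\mathrm{Req}(y')\subseteq A$ for every nonempty prefix $y'$ of $y$, including $y$. One can construct a monotone circuit of size $B^{O(1)}$, possibly with constants, that outputs 1 whenever an accepted string is alive. If at most $L$ strings of each length are alive, it outputs 1 only then.*

**Proof.** Take a prime $Q$ between $KL^2+p$ and twice that number. For $r\in\mathbb F_Q$ put $g_r(y)=\sum_i y_ir^{i-1}\bmod Q$, reading the symbols as integers. By counting roots, any set of at most $L$ strings of equal length is mapped injectively by some $g_r$.

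For each length $i$ and all $r,a\in\mathbb F_Q$, create a *register* $(i,r,a)$ with one gate $(j,c)$ for each position $j\le i$ and symbol $c$. It *contains* $y$ if all gates $(j,y_j)$ are on.

By De Morgan's laws, a predicate on strings with a small circuit also has a small monotone circuit that reads a register. This circuit outputs 1 if the register contains a string satisfying the predicate. It is exact when the gates that are on spell a single string. After an AND with the OR of all gates of the register, it outputs 0 on an empty register.

We maintain two invariants. Register $(i,r,a)$ always contains every alive $y$ of length $i$ with $g_r(y)=a$. Moreover, if at most $L$ strings of each length are alive, then only the gates of these strings are on.

Registers of length 1 are computed directly. Gate $(j,c')$ of register $(i+1,r',a')$ is

$$\bigwedge_r\ \bigvee_{a,c}\ \big[\text{the string }y\text{ in }(i,r,a)\text{ has }g_{r'}(yc)=a',\ (yc)_j=c',\ \mathrm{Req}(yc)\subseteq A\big].$$

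Here the last condition is computed as $\bigwedge_{v\in\mathcal X}([v\notin\mathrm{Req}(yc)]\vee v)$.

The first invariant follows from monotonicity. For the second, choose $r$ with $g_r$ injective on the alive strings of length $i$. Every register $(i,r,a)$ is then empty or spells one alive string, so this conjunct is exact.

The output is $\bigwedge_r\bigvee_a[\text{the string in }(K,r,a)\text{ is accepted}]$. It is correct for the same reasons. □

Fix a set $A$ of states. For a valid string $y$, the pair $(W,y)$ is *$i$-supported* if $[W',y]\in A$ for every window $W'$ that differs from $W$ in at most $i$ positions. If $(W,y)$ is 3-supported, we call $y$ a *witness* of the state $[W,y]$. A fiber is *sparse* if it has at most $L$ states in $A$.

Apply Lemma 6 to each state $\omega$, with window $W$, as follows:

- The variables are the states of the same plane that differ from $\omega$ in at most three blocks.
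- For $y$ of length $i$, $\mathrm{Req}(y)$ consists of the states obtained from $\omega$ by replacing one block with $(\pi,x,\mathrm{res}_x(y))$. Here $\pi$ is the prefix view of length $i$ and $x$ is any key.
- If $i=K$, $\mathrm{Req}(y)$ also includes all states obtained by replacing up to three blocks of $\omega$ with blocks of $y$.
- A string $y$ is accepted if it is valid and $[W,y]=\omega$.

The required Boolean circuits have size $B^{O(1)}$, with the values of the known polynomials on the plane hard-wired. The alive accepted strings are exactly the witnesses of $\omega$.

If $\omega$ lies in a sparse fiber, fewer than $L$ strings of each length are alive. Otherwise (4) would put at least $(1-\eta)pL>L$ states of $A$ in that fiber.

Let $\Phi(A)$ be the set of $\omega\in A$ whose circuit outputs 1 and whose twins, if any, all lie in $A$. The map $\Phi$ is monotone and costs $B^{O(1)}$ gates and wires per state. Call a state of $A$ *sound* if it lies in a sparse fiber and has a witness. We have shown that *every state of $\Phi(A)$ lying in a sparse fiber is sound*.

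### 5.3 Recovering lists from states

Put $\theta=w^{J+1}\eta$. Since $w\le2q^2$, we have $w^J\theta=o(1)$.

**Lemma 7.** *Fix a plane $P$. Suppose $|A_P|\le N_P\le L^{J-1}$ and the set $U$ of unsound states in $A_P$ has size at most $2\xi N_P$. Then there is a set $Y$ of valid strings such that:*

*(a) $|Y|=O(wN_P/p^J)$;*

*(b) all but $O(\theta N_P)$ states of $A_P$ have the form $[W,y]$ with $y\in Y$;*

*(c) for each line $\ell\subset P$, all but $O(\theta N_P/p^J)$ members of $\pi_\ell(Y)$ have at least a quarter of their $p^J$ $\ell$-pure states in $A_P$.*

**Proof.** Let $\mathcal G$ be the set of 1-supported pairs whose state is sound. Call a pair in $\mathcal G$ *fragile* if it is not 2-supported. We first count these pairs.

Fix a sparse fiber $\mathcal F$. Let $Y_{\mathcal F}$ be the set of valid strings that match its $J-1$ fixed blocks and have all their $wp$ states in $\mathcal F$ belonging to $A$. As above, $|Y_{\mathcal F}|<L$. By (4), these strings give at least $(1-\eta)p|Y_{\mathcal F}|$ states of $A\cap\mathcal F$ whose varying block has the identity view. In particular,

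$$p|Y_{\mathcal F}|\le2|A\cap\mathcal F|.$$

Let $Y'_{\mathcal F}\subseteq Y_{\mathcal F}$ consist of the witnesses of states in $\mathcal F$. They give no fragile pair in $\mathcal F$. Each of the states just counted lies in $U$ or is one of the $p$ identity-view states of a member of $Y'_{\mathcal F}$. Therefore

$$p\,|Y_{\mathcal F}\setminus Y'_{\mathcal F}|\le2\eta|A\cap\mathcal F|+|U\cap\mathcal F|.$$

A string gives $wp$ pairs in a fiber, and a state lies in $J$ fibers. Summing over sparse fibers, we get $|\mathcal G|=O(wN_P)$, and there are $O(w\eta N_P)$ fragile pairs.

Define $Y$ as the set of $y$ such that $(W,y)\in\mathcal G$ for at least half of the $p^J$ windows with only identity views. This gives (a).

For the other parts we use walks. Given $(W_0,y)$ and a view $\pi$, choose random keys $x_1,\dots,x_J$. Obtain $W_j$ by replacing the first $j$ entries of $W_0$ with $(\pi,x_1),\dots,(\pi,x_j)$. An *accident* occurs at time $j$ if $(W_j,y)$ is fragile or $[W_j,y]\in U$. A walk that starts in $\mathcal G$ and has no accident stays in $\mathcal G$, because a pair adjacent to a 2-supported pair is 1-supported.

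*Proof of (b).* Choose one witness $y$ for each sound state $[W_0,y]$. Start a walk from each of these pairs, with the identity view and common keys. If $y\notin Y$, the walk has an accident with probability at least $1/2$. So it suffices to bound the expected number of accidents at each time $j$ by $O(\theta N_P)$.

A given fragile pair can be reached at time $j$ from at most $(wp)^j$ starting pairs, each with probability at most $p^{-j}$. Fragile pairs thus contribute $O(w^{J+1}\eta N_P)$.

To count visits to $U$, group the walks by $W_0$ and by the values of the last $J-j$ blocks. A group has at most $B^j$ walks, with distinct strings. By Lemma 5, apart from an expected $O(\eta N_P)$ walks, each walk shares its state at time $j$ with at most $(B/(L-1))^J\le q^{9J^5}$ others in its group. A state is reached from at most $(wp)^J$ groups. The non-exceptional visits to $U$ therefore number at most

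$$|U|\,(wp)^J(1+q^{9J^5})\le2\xi q^{11J^5}N_P\le\eta N_P .$$

*Proof of (c).* Choose one representative in $Y$ for each member of $\pi_\ell(Y)$. Start all representatives from one random window with identity views, and walk with $\pi=\pi_\ell$. A representative that violates (c) starts in $\mathcal G$ and ends outside $A$ with probability at least $1/4$. In that event it has an accident.

At time $j$, the window is uniform among $p^J$ windows. So the expected number of fragile pairs met is $O(w\eta N_P/p^J)$.

Both views are injective on the representatives, and $|Y|<(L-1)^J$. By Lemma 5, all but an expected $O(\eta|Y|)$ representatives have a state shared with no other representative. The expected number of visits to $U$ is thus at most $O(\eta|Y|)+|U|/p^J$. Summing over $j$ proves (c). □

Put $R=L^{J-2}$. The next lemma shows that a sparse set that nearly survives pruning is in fact much sparser.

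**Lemma 8.** *Let $\varphi$ be unsatisfiable and let $A,Z$ be sets of states with $A\setminus Z\subseteq\Phi(A)$. Suppose all but a fraction $\beta\le q^{-1/2}$ of the planes satisfy $|A_P|\le L^{J-1}$ and $|Z_P|\le\xi R$. Then all but an $O(\beta\log m)$ fraction satisfy $|A_P|\le2R$.*

**Proof.** Call the planes in the hypothesis good. For a good plane put $N_P=\max(|A_P|,R)$.

Let $I$ be the set of states of $A_P$ lying in no sparse fiber. Deleting any one of the $J$ positions projects $I$ onto at most $|A_P|/L$ sequences. The Loomis–Whitney inequality [18] bounds $|I|^{J-1}$ by the product of the sizes of these $J$ projections. Hence

$$|I|\le|A_P|\,L^{-1/(J-1)}\le\xi N_P.$$

Every unsound state of $A_P$ lies in $I\cup Z_P$. So Lemma 7 applies and gives a set $Y_P$. By part (b),

$$|A_P|>R\ \Longrightarrow\ |A_P|\le2(wp)^J|Y_P|.\tag{5}$$

Let good planes $P,P'$ meet in a line $\ell$, and put $T=Y_P|_\ell\setminus Y_{P'}|_\ell$. By (c), there are at least $|T|p^J/4-O(\theta N_P)$ choices of a member of $T$ and a sequence of $J$ keys whose $\ell$-pure state lies in $A_P$.

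Apply Lemma 5 to $Y_P|_\ell\cup Y_{P'}|_\ell$, with identity views. By (a), all but $O(\theta(N_P+N_{P'}))$ of these choices give hash values shared with no other member of the union. The resulting states are distinct. Each lies in $Z_P$, or has a twin in $A_{P'}$ that is not of the form $[W,y]$ with $y\in Y_{P'}$. Part (b) for $P'$ now gives

$$|T|p^J=O(\theta(N_P+N_{P'})).$$

Together with (5), this is condition (3) with $\lambda=R/(wp)^J$ and $\delta=O(w^J\theta)=o(1)$. Lemma 4 and (5) complete the proof. □

### 5.4 Proof of Theorem 3

*Construction.* The circuit is layered. Each layer has one gate per state, and the first layer consists of inputs. There are $Jb$ stages. Stage $i$ applies $\Phi$ a total of $L^4$ times and then makes one spreading step.

For $c\in\mathbb F_p$, the *$c$-shift* of a state in stage $i$ adds $\mathrm{res}_x(cX^{i-1})$ to the value of each block $(\pi,x,a)$, except when $\pi$ is a prefix view shorter than $i$. On states of valid strings, this adds $c$ to the $i$-th symbol of the tag. The spreading step turns on a state if one of its $p$ shifts is on.

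The outputs are the states of the last layer that have identity views and keys $1,\dots,J$. There are $B^J$ of them in each plane.

Each gate *belongs* to the state whose value it helps to compute. To remove constants, simplify each state's pruning circuit. That circuit outputs 0 on the empty set, so it cannot simplify to 1. If it simplifies to 0, replace it by a new input belonging to that state.

*Satisfiable case.* Fix a solution $\mathbf f$ of (1). For a tag $z$, let $A(z)$ contain, for each plane, all states of the label given by $z$ and $\mathbf f$. Each of these states has a witness, and its twins are in $A(z)$. So $\Phi(A(z))=A(z)$.

Force the inputs in $A(0)$. After stage $i$, the set $A(z)$ is on for every $z$ supported on the first $i$ positions. At the end this holds for every tag.

The tag supplies the coefficients of $1,X,\dots,X^{Jb-1}$. By the Chinese remainder theorem, the residues at keys $1,\dots,J$ take all possible values. Hence all outputs are on.

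*Unsatisfiable case.* Put $\Lambda=q^{D-2}L^{J-3}$. Force at most $\Lambda$ gates, and let $Z^*$ be the set of states to which they belong.

We prove by induction that, after each stage, all but a fraction $(\log m)^{k}/q$ of the planes have at most $2pR$ states on outside $Z^*$. Here $k$ is a constant depending on the stage. The assertion holds for the first layer.

Let $A^0$ be the set of states that are on at the start of a stage, together with $Z^*$. Put $A^{j+1}=\Phi(A^j)\cup Z^*$. These sets decrease, and $A^j$ contains the states that are actually on after $j$ applications of $\Phi$.

Since $wpB/L\le q^{10J^4}$, the total number of states is

$$\tbinom D2q^{D-2}(wpB)^J\le L^4\Lambda.$$

So $|A^j\setminus A^{j+1}|\le\Lambda$ for some $j<L^4$. Take $A=A^j$ and $Z=Z^*\cup(A^j\setminus A^{j+1})$. Then $A\setminus Z\subseteq\Phi(A)$ and $|Z|\le2\Lambda$.

At most a $1/q$ fraction of the planes have $|Z_P|>\xi R$. Outside these and the previously exceptional planes, $|A_P|\le2pR+R\le L^{J-1}$. By Lemma 8, we have $|A_P|\le2R$ outside a set of planes whose fraction is larger by a factor $O(\log m)$.

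The states that are on when pruning ends lie in $A$. Outside $Z^*$, spreading multiplies their number in each plane by at most $p$. This completes the induction. Since $pR=o(B^J)$, only an $o(1)$ fraction of the outputs are on.

*Size.* We have

$$|A(0)|\le q^{D+O(J^5)},\qquad q^{D+J^8-O(J^7)}\le\Lambda\le N\le q^{D+J^8+O(J^7)}.$$

Recall that $q^{D-1}\le m\le q^D$ and $D=\lceil J^8/(\alpha-1)\rceil$. As $J$ grows, the exponents of these bounds in base $m$ tend to $1$, $\alpha$ and $\alpha$. Choose $J$ large enough in terms of $\alpha$ and $\epsilon$. Every step of the construction takes polynomial time. □

## 6 The Greedy Guarantees

Let $\mathsf B$ be the bound from Section 1.2 for the problem at hand. The algorithms of [8] always return a solution of cost at most $\mathsf B$. We show that a promise of a much smaller optimum does not help. The graphs in this section have unbounded degree.

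**Theorem 5.** *Fix $0<\epsilon<1$. For each of TSS, WTSS with $c=t$, and TPI, it is NP-hard to distinguish instances with optimum at most $\mathsf B^\epsilon$ from instances with optimum at least $(1-\epsilon)\mathsf B$.*

**Proof.** Take the network $G$ of Lemma 1, applying Theorem 3 with $\alpha=1+12/\epsilon$ and error $1/2$ in the exponents. Put $T=\lfloor\Lambda^{1/4}\rfloor$.

Add $T$ *relays* of threshold $T^3$. Give each relay $T^3$ terminals of its own, and join each of these to the relay by a one-way gadget. Let $V^+$ consist of the vertices of $G$ and of the new gadgets.

Give each vertex of $V^+$ a set of $|V^+|T^7$ new *private* neighbors of threshold $T$. Finally, join all relays and private vertices into one clique $C$.

The relays and $V^+$ contribute $O(1)$ to $\mathsf B$. Each private vertex has degree $|C|$. So, up to a factor $1+o(1)$, the bound $\mathsf B$ equals $T$, $T^2$ and $T^2/2$ for the three problems, respectively.

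If $\varphi$ is satisfiable, a target set of $G$ activates $V^+$, then the relays, and then the private vertices. The optimum is at most $m^2\le\mathsf B^\epsilon$.

Suppose $\varphi$ is unsatisfiable. Consider a solution of cost at most $T^2$, with support $S$. Drop the relays from $S$. Replace each private vertex by its neighbor in $V^+$, and then each new gadget vertex by its terminal. This gives a set $S'$ of at most $T^2$ vertices of $G$.

As long as all active vertices of $C$ lie in $S$, the only active vertices of $V^+$ are among those that $S'$ activates in $G$ and the new gadgets of the terminals it activates. By Lemma 1, a relay then has at most $4T^2$ active neighbors outside $C$. A private vertex has at most one.

Order $C$ by activation time. By induction on $i<T$, the $i$-th vertex is at least $T-i$ active neighbors short of its threshold when it becomes active. It therefore lies in $S$, and in TPI it receives an incentive of at least $T-i$.

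The costs in the three problems are thus at least $T-1$, $T(T-1)$ and $T(T-1)/2$. A solution of cost above $T^2$ satisfies these bounds as well. In each case the optimum is at least $(1-o(1))\mathsf B$. □
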